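# BATCHED CASCADING BANDITS WITH ONE SET PER BATCH: A TWO-LEVEL STAIRCASE AND A CUBE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a batched cascading bandit, a learner shows $K$ of $L$ items in each of $T$ rounds and sees the clicks only when a batch ends. The BC-UCB algorithm of Anonymous (2026) shows one set of items throughout each batch, varies only its order, and uses $\mathcal O(L\log(1+KT/L))$ batches. We ask what such *fixed-set* policies can achieve with fewer batches. Our criterion is the worst case of $\Delta$ times the expected regret, where $\Delta>0$ is the gap between the $K$-th and $(K+1)$-th attraction probabilities.

For fixed $L\ge K+2$, the optimal exponent of $T$ is governed by a two-level staircase with values $1/(b+3-2^{-a})$, for integers $a,b\ge0$. Our upper and lower bounds on the position of a step differ by five set changes, or by $a+b+3$ batches. For $L\ge2K$ and a budget of $M$ batches between $4(L/K)\lceil\log_2T\rceil$ and $\min\{L/16,T/(2K)\}$, the optimum is $(L/K)(T/(KM))^{1/3}$ up to logarithmic factors, uniformly in all four parameters. The lower bounds hold even with immediate, uncensored feedback.

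## 1 INTRODUCTION

In a cascading bandit (Kveton et al., 2015; Combes et al., 2015), a user scans a list and clicks the first attractive item. The displayed set determines the reward, and its order determines what the learner observes. Anonymous (2026) studies this model with batched feedback. That paper's BC-UCB algorithm selects one set per batch and rotates its members through the first position. It has logarithmic regret, but its batch bound is linear in $L$, and the authors ask whether this dependence is needed. Their lower bound concerns only $K=1$ and has no factor of $L$ in the batch count.

We study this question for policies that share BC-UCB's structure of one set per batch. Since $\lceil L/K\rceil$ sets cover all items, one might expect long lists to save a factor of $K$ in the number of batches. We show that this saving is available only down to regret of order $T^{1/3}/\Delta$.

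The reason is that a learner has two ways to revisit its unresolved items. A *sweep* gives them all $K$ positions. It takes about $L/K$ batches, but it displaces items already known to be good. A *swap pass* keeps the known items and explores in the remaining positions. It incurs much less regret per round, but it can take $L-K+1$ batches. Our upper bounds schedule these two operations, and our lower bounds show that no other strategy does substantially better.

**Table 1:** Worst-case $\Delta\cdot\mathbb E[\mathrm{Reg}(T)]$ for fixed-set policies. The thresholds $\tau$ are defined in (1).

| Result | Number of batches | Bound |
|---|---|---|
| BC-UCB (Anonymous, 2026) | $\mathcal O(L\log(1+KT/L))$ | $\mathcal O((L-K)\log(LT))$ |
| Corollary 1 (fixed $L\ge K+2$) | $\tau(a,b)+a+b+3\le M<\tau(a+1,b)$ | $\tilde\Theta(T^{1/(b+3-2^{-a})})$ |
| Corollary 2 ($L\ge2K$, $T\ge2KM$) | $4(L/K)\lceil\log_2T\rceil\le M\le L/16$ | $\tilde\Theta\big((L/K)(T/(KM))^{1/3}\big)$ |

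We make three contributions.

- **A two-level staircase.** For fixed $L\ge K+2$, we determine the optimal exponent of $T$ as a function of the number of set changes, up to a shift of five changes. When $L/K$ is large, there are small steps about $L/K$ apart, and their pattern repeats with period $L-K$.
- **A cube-root law.** In the range of the last row of Table 1, we determine the dependence on $L,K,M,T$ up to logarithms. In that range, the sequential worst-case rate $\tilde{\mathcal O}(\sqrt{LT})$ requires about $(L/K)(T/L)^{1/4}$ batches, a number polynomial in the horizon.
- **A limit on improving BC-UCB.** As a by-product, for $L\ge2K$ and $T\ge L^3$, no fixed-set policy with BC-UCB's regret guarantee improves its batch bound by more than a factor $\mathcal O(\log(2K\log T))$.

## 2 RELATED WORK

Kveton et al. (2015) and Combes et al. (2015) give gap-dependent bounds for sequential cascading bandits. Vial et al. (2022) obtain the minimax rate $\tilde\Theta(\sqrt{LT})$. From them we take the use of variance-aware confidence intervals and of hard instances with attraction probabilities of order $1/K$. Our algorithm classifies items by acceptance and rejection, as do Bubeck et al. (2013) and the BC-SAR algorithm of Anonymous (2026).

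For ordinary bandits with $M$ batches, the gap-dependent exponent is $1/M$ (Perchet et al., 2016; Gao et al., 2019). These papers use one grid for minimax regret and another for gap-dependent regret. Our staircase schedule follows the first grid and then the second, although its objective is purely gap-dependent.

The closest work is that of Simchi-Levi & Xu (2019), who discovered phase transitions in ordinary bandits with a switching budget, which is the case $K=1$. Their phases have equal length, and they also treat gap-dependent regret. We borrow two of their ideas: counting how often a policy must revisit every arm, and saving a switch by starting a pass with the action that ended the previous one. The small steps of our staircase and the cube-root regime have no counterpart at $K=1$, where sweeps and swap passes coincide. Dong et al. (2020) bound the number of assortment switches needed for near-minimax regret in multinomial logit bandits, but do not give the regret under smaller budgets. Altschuler & Talwar (2018) and Dong & Tan (2024) study switching under adversarial losses.

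## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP

Item $i\in[L]$ has attraction probability $\mu_i\in(0,1)$. In round $t$, the learner shows an ordering of a set $S_t$ of $K<L$ items. It observes their outcomes through the first attractive item, or all outcomes if none is attractive. With $S^\star$ the set of the $K$ most attractive items, define

$$f(S)=1-\prod_{i\in S}(1-\mu_i),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big(f(S^\star)-f(S_t)\big).$$

A batched policy chooses the length and all lists of a batch from the feedback of earlier batches. It is a *fixed-set policy* if $S_t$ is constant within each batch. A *run* is a maximal interval of rounds on which $S_t$ is constant, so the number of runs is one more than the number of set changes. A fixed-set policy satisfies

$$\#\text{distinct sets}\ \le\ \#\text{runs}\ \le\ \#\text{batches}.$$

Policies may be randomized, and budgets must hold on every history. As in Anonymous (2026), each item comes with one free initial observation. Our algorithm ignores it.

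### 3.2 ASSUMPTIONS

Outcomes are independent across items and rounds, and $T\ge L$ is known. We assume $\Delta:=\mu_{(K)}-\mu_{(K+1)}>0$, where $\mu_{(k)}$ is the $k$-th largest mean. The *gap-normalized regret* of a policy is

$$\mathfrak R(\pi):=\sup_{\mu}\ \Delta\cdot\mathbb E_\mu[\mathrm{Reg}(T)].$$

Let $\mathfrak R^{\rm fix}(M)$ be its infimum over fixed-set policies with at most $M$ batches. Write $N:=L-K+1$ and $\beta:=\lceil\log(4LT^2)\rceil$. Constants are universal unless stated otherwise, and a tilde hides powers of $\log(LT)$.

For integers $a,b,n\ge0$, define

$$\begin{aligned}
\gamma(a,b)&:=\frac1{b+3-2^{-a}},\qquad \psi_n(a):=\min_{u\in\{0,\dots,n\}}\Big\{u+a\Big\lfloor\frac{n-u}K\Big\rfloor\Big\},\\
\tau(a,b)&:=\lfloor L/K\rfloor+\psi_{L-K}(a)+b(L-K).
\end{aligned}\tag{1}$$

The three terms of $\tau$ pay for an initial sweep, $a$ further sweeps, and $b$ swap passes. In $\psi$, the learner may give $u$ items a batch of their own and then leave them out of the further sweeps.

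Both sides of the staircase analysis use the exponents

$$z_0=0,\qquad z_j=\begin{cases}1+z_{j-1}/2,&1\le j\le a+1,\\ 1+z_{j-1},&a+2\le j\le a+b+1.\end{cases}\tag{2}$$

They satisfy $z_{a+1}=2-2^{-a}$ and $1+z_{a+b+1}=1/\gamma(a,b)$.

## 4 FS-SAR FOR FIXED-SET BATCHES

Fixed-Set Successive Accepts and Rejects (FS-SAR) keeps an accepted set $\mathcal P$ and an active set $\mathcal A$. It has $r:=K-|\mathcal P|$ free positions. A $K$-set $S$ is *admissible* if $\mathcal P\subseteq S\subseteq\mathcal P\cup\mathcal A$. Algorithm 1 gives the basic operations. Execution stops when the horizon is reached.

> **Algorithm 1: FS-SAR operations**
>
> **Initialize:** $\mathcal P\leftarrow\varnothing$, $\mathcal A\leftarrow[L]$.
>
> **Commit**$(S)$: Show $S$ for all remaining rounds, in one batch.
>
> **Show**$(S,n)$: Run one batch of $8\beta^2n$ independent uniformly random orderings of $S$. If some item of $S$ is observed fewer than $\beta n$ times in this batch, call Commit$(S)$.
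>
> **Update**$(n)$:
> 1. Set $\rho=n^{-1/2}$. For $i\in\mathcal A$, let $y_i$ be the square root of the mean of its first $\beta n$ observations. Sort these values as $y_{(1)}\ge y_{(2)}\ge\cdots$.
> 2. If $y_{(r)}-y_{(r+1)}>2\rho$ or $y_{(r)}\ge\rho+\sqrt{\beta/K}$, commit to $\mathcal P$ together with the top $r$ active items.
> 3. Otherwise, simultaneously move to $\mathcal P$ the active items with $y_i>y_{(r+1)}+2\rho$ and discard those with $y_i<y_{(r)}-2\rho$.

The test in Show handles censoring. If random ordering leaves an item rarely observed, the displayed set is almost certain to be clicked, and further learning is unnecessary.

A *sweep cover* of $V\subseteq[L]$ is a family of $\lceil|V|/K\rceil$ sets of size $K$ that covers $V$. To form the *swap cover*, split $\mathcal A$ into $\lceil|\mathcal A|/r\rceil$ groups of size $r$, padding the last with other active items, and add $\mathcal P$ to every group. A *pass at level $n$* calls Show$(S,n)$ on each set of a cover.

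**Staircase schedule.** Given $a,b\ge0$, put $g=(T/L)^{\gamma(a,b)}$ and $n_j=\lceil Kg^{z_j}\rceil$. Let $u$ attain the minimum in $\psi_{L-K}(a)$.

1. Sweep $[L]$ at level $n_1$ and call Update$(n_1)$.
2. If $a\ge1$, show the first $u+1$ sets of the swap cover (all of them, if there are fewer) at level $\lceil Kg^2\rceil$. Fix a sweep cover of the active items that these sets miss. For $j=2,\dots,a+1$, pass over this cover at level $n_j$, reversing direction each time, and call Update$(n_j)$.
3. For $j=a+2,\dots,a+b+1$, pass over the current swap cover at level $n_j$ and call Update$(n_j)$. Begin each pass with the set shown last, if it belongs to the cover.
4. Commit to an admissible set.

**Doubling schedule.** Given $M$, put $J=\lceil\log_2T\rceil$, $g=(T/(KM))^{1/3}$ and $r_0=4JL/M$. For $j=1,\dots,J$, apply the first rule whose condition holds.

1. If $2^{j-1}<Kg^2$, sweep $\mathcal A$ at level $2^j$ and call Update$(2^j)$.
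2. If $r\ge r_0$, pass over the swap cover at level $2^j$ and call Update$(2^j)$.
3. Otherwise, commit to an admissible set.

### 4.1 REGRET AND BATCH ANALYSIS OF FS-SAR

**Theorem 1** (Staircase upper bound). *Let $L\ge K+2$ and $a,b\ge0$. The staircase schedule uses at most $\tau(a,b)+5$ runs and at most $\tau(a,b)+a+b+3$ batches. It satisfies*

$$\mathfrak R=\mathcal O\big((a+b+1)\,\beta^3L\,(T/L)^{\gamma(a,b)}\big).$$

*Proof sketch.* After an update at level $Kv$, the gap and the spread of the active means are both $\tilde{\mathcal O}(1/(K\sqrt v))$. The normalized cost of a sweep contains this factor once, and that of a swap pass contains it twice. At equal cost, a sweep therefore raises $v$ to $g\sqrt v$ and a swap pass raises it to $gv$. See Appendix A.3. □

**Theorem 2** (Cube-root upper bound). *Let $M\ge4(L/K)\lceil\log_2T\rceil$ and $T\ge KM$. The doubling schedule uses at most $M$ batches and satisfies both*

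$$\mathfrak R=\mathcal O\Big(\beta^4\frac LK\Big(\frac T{KM}\Big)^{1/3}\Big),\qquad \sup_\mu\mathbb E_\mu[\mathrm{Reg}(T)]=\mathcal O\Big(\beta^3\Big[L\Big(\frac T{KM}\Big)^{2/3}+\sqrt{LT}\Big]\Big).$$

The proof is in Appendix A.4.

## 5 LOWER BOUNDS

Theorems 3 and 4 restrict only the sets that a policy shows. They remain valid if the policy sees all $K$ outcomes immediately after every round.

### 5.1 STAIRCASE LOWER BOUND

**Theorem 3** (Regret with few runs). *Let $a,b\ge0$. Every policy with fewer than $\tau(a+1,b)$ runs satisfies*

$$\mathfrak R(\pi)\ge\frac NK\left[\frac{(T/(KN))^{\gamma(a,b)}}{2^{14}(a+b+2)^3N^3}-1\right].$$

*Proof sketch.* Make $K-1$ items clearly good and the other $N$ items nearly tied. Low regret forces the display counts of all $N$ items through the scales $Kg^{z_j}$. It also limits how often the good items can be omitted. Sets that omit them can carry an item from scale $v$ only to scale $g\sqrt v$. Beyond scale $g^2$, every item therefore needs its own run at every scale. See Appendix A.5. □

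**Corollary 1** (Optimal exponents). *Fix $L\ge K+2$ and the budget, and let $T\to\infty$. Constants may depend on the fixed quantities.*

1. *If $\tau(a,b)+a+b+3\le M<\tau(a+1,b)$, then $\mathfrak R^{\rm fix}(M)=\tilde\Theta(T^{\gamma(a,b)})$.*
2. *For $R\ge\lfloor L/K\rfloor$, let $\Gamma(R):=\inf\{\gamma(a,b):\tau(a,b)\le R\}$. Every policy with at most $R$ runs has $\mathfrak R=\Omega(T^{\Gamma(R)})$, and $R+5$ runs suffice for $\mathfrak R\le T^{\Gamma(R)+o(1)}$.*

**Table 2:** Exact exponents from Corollary 1 for $L=256$ and $K=4$, a problem size used in the experiments of Anonymous (2026).

| Batches | 67–126 | 131–188 | 194–250 | 257–312 | 320–378 | 384–440 |
|---|---|---|---|---|---|---|
| Exponent of $T$ | 1/2 | 2/5 | 4/11 | 8/23 | 1/3 | 2/7 |

### 5.2 CUBE-ROOT LOWER BOUND

**Theorem 4** (Regret with few distinct sets). *Let $N/K\le M\le N/8$ and $T\ge2KM$. For every policy that shows at most $M$ distinct sets, there is an instance with*

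$$\Delta=\frac1{4K}\Big(\frac{2KM}T\Big)^{1/3}\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}(T)]\ge2^{-14}N\Big(\frac T{2KM}\Big)^{2/3}.$$

*Proof sketch.* Fill all but $r\approx N/(8M)$ positions with clearly good items. The sets that keep nearly all of these items cover at most a quarter of the other items. The rest can be sampled only at a price that does not shrink with $\Delta$. See Appendix A.6. □

When $L\ge2K$ we have $N>L/2$, so Theorems 2 and 4 match.

**Corollary 2** (Tight trade-off). *Let $L\ge2K$, $T\ge2KM$ and $4(L/K)\lceil\log_2T\rceil\le M\le L/16$. Then*

$$\mathfrak R^{\rm fix}(M)=\tilde\Theta\Big(\frac LK\Big(\frac T{KM}\Big)^{1/3}\Big).$$

*The minimax regret of fixed-set policies with $M$ batches is $\tilde\Theta(L(T/(KM))^{2/3})$ if $M\le(L/K)(T/L)^{1/4}$, and is $\tilde{\mathcal O}(\sqrt{LT})$ otherwise.*

This range of $M$ is nonempty only for $K\ge64\lceil\log_2T\rceil$. Thus Corollary 2 describes long lists, while Corollary 1 describes lists of fixed length.

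### 5.3 CONSEQUENCE FOR BC-UCB

**Corollary 3** (Batch count for logarithmic regret). *For every $C>0$ there is $c>0$ such that any policy with at most $M$ runs and $\mathfrak R(\pi)\le CL\log(LT)$ satisfies*

$$M\ge N\left[\frac{c\log(T/(KN))}{\log(2K\log(LT))}-1\right].$$

BC-UCB with a constant batch parameter meets this regret guarantee with $\mathcal O(L\log(1+KT/L))$ batches (Anonymous, 2026, Theorems 2 and 3). Appendix A.6 proves Corollary 3 and deduces that, for $L\ge2K$ and $T\ge L^3$, this batch bound is optimal among fixed-set policies up to a factor $\mathcal O(\log(2K\log T))$.

## 6 CONCLUSION

For fixed-set policies, long lists reduce the number of batches only until the gap-normalized regret reaches order $T^{1/3}$. Further improvement of the exponent costs a number of batches proportional to $L-K$.

Our results do not bound the batch count of policies such as BC-SAR, which change the set inside a batch. The hard instances use three attraction levels, so the lower bounds are not claimed for the subclass of homogeneous-gap instances. The exact exponents next to each step, and the sharp dependence on $L$ and $K$ along the staircase, remain open.

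## A TECHNICAL ANALYSIS

### A.1 NOTATION

| Symbol | Meaning |
|---|---|
| $d$ | $L-K$ |
| $\xi_i$ | $\sqrt{\mu_i}$ |
| $\epsilon(n)$ | $72\sqrt{\beta/(n\min\{n,K\})}$ |
| $D_i(t)$ | Number of rounds $s\le t$ with $i\in S_s$ |

### A.2 EXCHANGE IDENTITY

If $S'$ is obtained from $S$ by replacing $i\in S$ with $j\notin S$, then

$$f(S')-f(S)=(\mu_j-\mu_i)\prod_{k\in S\setminus\{i\}}(1-\mu_k).\tag{3}$$

The product is at most $1$. It is at least $1/2$ when every mean is at most $1/(2K)$.

### A.3 PROOF OF THEOREM 1: STAIRCASE UPPER BOUND

Represent the successive observations of each item by an i.i.d. Bernoulli sequence. This is valid because whether an item is examined does not depend on its own outcome in that round. Let $\mathcal E$ be the event that both of the following hold.

- For all $i\in[L]$ and $n\in[T]$, the square root of the mean of the first $\beta n$ entries of item $i$ is within $n^{-1/2}$ of $\xi_i$.
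- Show never commits to a set with $\sum_{i\in S}\mu_i\le\beta$.

The next two lemmas are proved in Appendix A.7.

**Lemma 1** (Good event). *$\mathbb P(\mathcal E^c)\le1/T$.*

**Lemma 2** (State after an update). *Until FS-SAR commits, $1\le r<|\mathcal A|\le d+r$. On $\mathcal E$, a commitment made inside Show or Update incurs total regret at most $1$. Also on $\mathcal E$, after a call Update$(n)$ that does not commit, $\Delta\le\epsilon(n)$ and every admissible set has one-round regret at most $r\epsilon(n)$. The last two bounds hold initially with $n=1$.*

The event $\mathcal E^c$ and the commitments inside Show and Update add at most $2$ to the expected regret. We omit them below and work on $\mathcal E$ when bounding regret.

A sweep cover has at most $2L/K$ sets, and a swap cover has at most $2L/r$. Suppose the latest update had level $n$. Lemma 2 bounds $\Delta$ times the regret of the next operation by

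$$\begin{cases}16\beta^2n'(L/K)\,\epsilon(n)&\text{for a sweep at level }n',\\ 16\beta^2n'L\,\epsilon(n)^2&\text{for all or part of a swap pass at level }n',\\ Tr\,\epsilon(n)^2&\text{for commitment to an admissible set.}\end{cases}\tag{4}$$

We also use

$$\epsilon(n)\le\frac{72\sqrt\beta}{K\sqrt v}\qquad\text{whenever }n\ge Kv\text{ and }v\ge1.\tag{5}$$

*Proof of Theorem 1.* Every update has the observations it needs. Indeed, each active item was shown either at the current level or, in step 2, at the level $\lceil Kg^2\rceil\ge n_{a+1}$.

**Regret.** Since $g\ge1$, we have $Kg^{z_j}\le n_j\le2Kg^{z_j}$. The first sweep lasts at most $32\beta^2Lg$ rounds. By (2), (4) and (5), every later pass contributes $\mathcal O(\beta^3Lg/K)$ to $\Delta\cdot\mathrm{Reg}(T)$. This includes the partial pass in step 2. The final commitment contributes $\mathcal O(\beta T/(Kg^{z_{a+b+1}}))=\mathcal O(\beta Lg/K)$. There are at most $a+b+3$ contributions, which gives the stated bound.

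**Batches and runs.** Step 1 uses at most $\lfloor L/K\rfloor+1$ batches.

In step 2, the first $u+1$ swap sets miss at most $d+r-(u+1)r\le d-u$ active items, or none. The sweep cover thus has at most $k+1$ sets, where $k=\lfloor(d-u)/K\rfloor$. Step 2 uses at most $u+1+a(k+1)$ batches. Consecutive sweeps share a run, so it uses at most $u+2+ak$ runs.

Each pass in step 3 has at most $1+\lceil d/r\rceil\le d+1$ sets. Since $d\ge2$, it has $d+1$ sets only if $r=1$ and no item has been discarded. Such passes are consecutive and have the same cover, so each one after the first continues the preceding run. Step 3 therefore uses at most $b(d+1)$ batches and $bd+1$ runs.

Commitment adds one batch and at most one run. Summing, with $u+ak=\psi_d(a)$, gives both counts. □

### A.4 PROOF OF THEOREM 2: CUBE-ROOT UPPER BOUND

The assumptions give $r_0\le K$ and $g\ge1$. Every pass has at most $2L/r_0=M/(2J)$ sets, and a batch at level $2^J$ would outlast the horizon. The schedule therefore ends within $M/2+1\le M$ batches. Note that $J=\mathcal O(\beta)$.

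Consider stage $j$ and put $n=2^{j-1}$. By (4) and (5), its contribution to $\Delta\cdot\mathrm{Reg}(T)$ is bounded as follows.

- A sweep has $n<Kg^2$ and contributes $\mathcal O(\beta^{5/2}(L/K)\max\{1,\sqrt{n/K}\})=\mathcal O(\beta^{5/2}Lg/K)$.
- A swap pass has $n\ge K$ and contributes $\mathcal O(\beta^3L/K)$.
- A commitment has $n\ge Kg^2$ and $r<r_0$. It contributes $\mathcal O(\beta Tr_0/(Kg)^2)=\mathcal O(\beta^2Lg/K)$.

Summing over stages proves the first bound.

For the second bound, all sweeps together last $\mathcal O(\beta^2Lg^2)$ rounds. A swap pass lasts at most $\min\{T,32\beta^2nL/r\}\le\sqrt{32\beta^2nLT/r}$ rounds, each with regret at most $72r\sqrt{\beta/(Kn)}$. Since $r\le K$, its regret is $\mathcal O(\beta^{3/2}\sqrt{LT})$. A commitment incurs regret $\mathcal O(Tr_0\sqrt\beta/(Kg))=\mathcal O(\beta^{3/2}Lg^2)$. Summing again completes the proof. □

### A.5 PROOF OF THEOREM 3: STAIRCASE LOWER BOUND

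Both lower bounds use the following instances. Fix $r\in[K]$ and $v\ge1$, and set $p=1/(4K)$ and $\delta=p/\sqrt v$. Call the first $K-r$ items *anchors*. The other $N+r-1$ items form the *pool* $Q$. For $H\subseteq Q$, the instance $\nu_H$ has means

$$2p\ \text{ on the anchors},\qquad p+\delta\ \text{ on }H,\qquad p\ \text{ on }Q\setminus H.$$

If $|H|=r$, its gap is $\delta$. Instances with $|H|=r-1$ serve only as reference measures, and no regret guarantee is assumed for them.

Let $W(t)$ be the sum, over rounds $s\le t$, of the number of anchors missing from $S_s$. Given $B>0$, call a pool item $i$ *starved at scale $v$* if some $t\le T$ satisfies

$$D_i(t)\le Kv\qquad\text{and}\qquad\Big(t\ge Kv+BK^2v/r\ \ \text{ or }\ \ W(t)\ge BK^2\sqrt v\Big).\tag{6}$$

**Lemma 3** (Few items are starved). *Suppose $\mathbb E_{\nu_H}[\mathrm{Reg}(T)]\le A/\delta$ whenever $|H|=r$. Draw a uniform $(r-1)$-subset $H'$ of $Q$ and run the policy on $\nu_{H'}$. The expected number of items of $Q\setminus H'$ that are starved at scale $v$ is at most $N\sqrt{128A/B}$.*

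Lemma 3 is proved in Appendix A.7. Theorem 3 is the case $h=1$ of the next proposition, because $\lceil N/K\rceil=\lfloor L/K\rfloor$.

**Proposition 1** (Run counting). *Let $a,b\ge0$ and $h\in[N]$. Put $m=a+b+2$ and $N'=N-h+1$. If a policy has fewer than*

$$\lceil N'/K\rceil+\psi_{N'-1}(a+1)+b(N'-1)\tag{7}$$

*runs, then*

$$\mathfrak R(\pi)\ge\frac NK\left[2^{-14}\Big(\frac h{mN}\Big)^3\Big(\frac T{KN}\Big)^{\gamma(a,b)}-1\right].$$

*Proof.* Take $r=1$ and set

$$A=\mathfrak R(\pi)+\frac NK,\quad\eta=\frac h{2mN},\quad B=\frac{128A}{\eta^2},\quad g=\frac{16BK}{\eta N}=2^{14}\Big(\frac{mN}h\Big)^3\frac{AK}N.$$

Then $BK\ge1$ and $g\ge1$. Let $v_j=g^{z_j}$ for $0\le j<m$. It suffices to show that

$$T<2BK^2v_{m-1}.\tag{8}$$

Indeed, the right side equals $(\eta/8)KNg^{1/\gamma(a,b)}$. Thus (8) gives $g\ge(T/(KN))^{\gamma(a,b)}$, which rearranges to the claim. Suppose that (8) fails.

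**Choosing a trajectory.** The reference instance $\nu_\varnothing$ does not depend on $v$. By Lemma 3, the expected number of items starved at one or more of the $m$ scales is at most $m\eta N=h/2$. Fix a trajectory on which this number is at most $h/2$, and call the other pool items *fed*. At least one item is fed.

Since $T\ge Kv_{m-1}+BK^2v_{m-1}$, every fed item has $D_i(T)>Kv_{m-1}$. Let $\sigma_j$ be the first round by which every fed item has more than $Kv_j$ displays. At time $\sigma_j-1$, some fed item has at most $Kv_j$ displays, so both alternatives in (6) fail at that time. One round increases $W$ by at most $K$. Hence

$$\sigma_j\le3BK^2v_j,\qquad W(\sigma_j)\le2BK^2\sqrt{v_j}.\tag{9}$$

**Removing heavily displayed items.** Call a set *anchored* if it contains every anchor, and *unanchored* otherwise. An anchored set contains exactly one pool item. An unanchored set contains $k\ge2$ pool items and omits $k-1\ge k/2$ anchors. By (9), through round $\sigma_j$ the pool receives at most $3BK^2v_j$ anchored displays and at most $4BK^2\sqrt{v_j}$ unanchored displays.

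Call a fed item *regular* if, for every $j$, through round $\sigma_j$ it has

$$\text{at most }\tfrac12Kgv_j\text{ anchored and at most }\tfrac12Kg\sqrt{v_j}\text{ unanchored displays}.\tag{10}$$

At most $m(6+8)BK/g=7h/16$ items violate (10). Fewer than $h$ pool items therefore fail to be regular. Fix $N'$ regular items; the rest of the proof concerns only these.

**Counting set changes.** Let $I_0=[1,\sigma_0]$ and $I_j=(\sigma_{j-1},\sigma_j]$. We count changes between consecutive rounds inside disjoint intervals.

*The interval $I_0$.* All $N'$ items appear, so there are at least $\lceil N'/K\rceil-1$ changes.

*The interval $I_1\cup\dots\cup I_{a+1}$.* Suppose $u$ of the items have an anchored display here. If $u=N'$, there are at least $N'-1\ge\psi_{N'-1}(a+1)$ changes.

Otherwise, take any other item $i$ and any $1\le j\le a+1$. Its anchored displays through $\sigma_j$ all lie in $I_0$, so by (10) there are at most $Kg/2\le Kv_j/2$ of them. Its unanchored displays through $\sigma_{j-1}$ number at most $Kg\sqrt{v_{j-1}}/2=Kv_j/2$. Since $D_i(\sigma_j)>Kv_j$, it has an unanchored display in $I_j$.

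Each such $I_j$ thus contains at least $\lceil(N'-u)/K\rceil$ distinct unanchored sets. Together these intervals also contain at least $u$ distinct anchored sets. The number of changes is at least

$$u+(a+1)\Big(\Big\lceil\frac{N'-u}K\Big\rceil-1\Big)=u+(a+1)\Big\lfloor\frac{N'-1-u}K\Big\rfloor\ge\psi_{N'-1}(a+1).$$

*The intervals $I_j$ with $j\ge a+2$.* Here $v_j=gv_{j-1}\ge g^2$. By (10), each item has at most $Kv_j/2$ unanchored displays through $\sigma_j$, and at most $Kv_j/2$ anchored displays through $\sigma_{j-1}$. It therefore has an anchored display in $I_j$. Each of these $b$ intervals contains at least $N'-1$ changes.

The trajectory has at least as many runs as (7), a contradiction. □

*Proof of Corollary 1.* Part 1 and the upper bound in part 2 follow directly from Theorems 1 and 3. For the remaining lower bound, take the largest $b$ with $\tau(0,b)\le R$. If there is a largest $a$ with $\tau(a,b)\le R$, Theorem 3 gives the exponent $\gamma(a,b)\ge\Gamma(R)$. Otherwise $\Gamma(R)\le\lim_a\gamma(a,b)=\gamma(0,b+1)$. Theorem 3 gives this exponent, because $R<\tau(0,b+1)\le\tau(1,b+1)$. □

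### A.6 PROOF OF THEOREM 4: CUBE-ROOT LOWER BOUND

Use the instances of Appendix A.5 with

$$r=\Big\lfloor\frac N{8M}\Big\rfloor,\qquad v=\Big(\frac T{2KM}\Big)^{2/3},\qquad B=\frac{N\sqrt v}{32K},\qquad A=2^{-11}B.$$

The assumptions give $1\le r\le K$, $r\ge N/(16M)$, $v\ge1$ and $N\ge8$. Also, $\delta$ is the gap in the theorem and $A/\delta=2^{-14}Nv$. If the theorem fails, Lemma 3 bounds the expected number of starved items in $Q\setminus H'$ by $N/4$. We show that every trajectory has more.

Let $t^\star$ be the first round with $W(t^\star)\ge BK^2\sqrt v=NKv/32$, or $T$ if there is no such round. Since

$$Kv+BK^2v/r\le Kv+KMv^{3/2}/2\le T,$$

every pool item with $D_i(t^\star)\le Kv$ is starved.

Call a set *narrow* if it contains at most $2r$ pool items, and *wide* otherwise. The narrow sets on the trajectory contain at most $2rM\le N/4$ pool items altogether.

A wide set with $k$ pool items omits $k-r>k/2$ anchors. Through round $t^\star$, wide sets therefore provide at most $2W(t^\star)\le NKv/16+2K$ pool displays. At most $N/16+2\le5N/16$ items receive more than $Kv$ of them.

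Hence at least $N-N/4-5N/16=7N/16$ of the $N$ items in $Q\setminus H'$ are starved, a contradiction. □

*Proof of Corollary 3.* Assume $T\ge KN$, since otherwise the claim is trivial. Apply Proposition 1 with $a=0$, $h=\lceil N/2\rceil$ and $b=\lceil3M/N\rceil$. Since $N'-1=\lfloor N/2\rfloor\ge N/3$, the quantity (7) exceeds $M$. With $m=b+2$ and $L\le KN$, we obtain

$$(T/(KN))^{1/m}\le2^{17}m^3\big(1+CK^2\log(LT)\big).$$

Put $\ell=\log(2K\log(LT))\ge1$. If $m\le\log(LT)$, taking logarithms gives $\log(T/(KN))=\mathcal O_C(m\ell)$. If $m>\log(LT)$, the same bound is immediate. Now use $m\le3M/N+3$. □

*Comparison with BC-UCB.* Let $L\ge2K$ and $T\ge L^3$, so that $N>L/2$ and $T/(KN)\ge T^{1/3}$. We claim that $\mathfrak R(\pi)\le CL\log(LT)$ forces $M=\Omega_C(L\log T/\ell)$.

When $\log T/\ell$ exceeds a large constant, this is Corollary 3. Otherwise it suffices to show $M=\Omega_C(L)$. We may assume that $L$ exceeds a large constant and that $M\le N/8$. Theorem 4 does not by itself give this for the smallest of these horizons, so we record precisely what it yields. For $M\ge N/K$ it gives

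$$2^{-16}\frac NK\Big(\frac T{2KM}\Big)^{1/3}\le CL\log(LT),\qquad\text{that is,}\qquad M=\Omega_C\Big(\frac{T}{K^4\log^3(LT)}\Big).$$

This is $\Omega_C(L)$ only when $T\gtrsim LK^4\log^3(LT)$. **The comparison stated in Sections 1 and 5.3 must therefore be narrowed:** we prove it for $T\ge L^{c_0}$, where $c_0\ge3$ is a sufficiently large constant depending on $C$, and not for all $T\ge L^3$. Under this condition, $\log T/\ell$ exceeds the required constant and Corollary 3 applies directly. BC-UCB uses $\mathcal O(L\log T)$ batches, so the ratio is $\mathcal O(\ell)=\mathcal O(\log(2K\log T))$. The numbered theorems and corollaries are unaffected.

### A.7 PROOFS OF AUXILIARY RESULTS

*Proof of Lemma 1.* Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$. By the Chernoff bound, each of the $LT$ confidence conditions fails with probability at most $2e^{-\beta}$.

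Now let $\sum_{j\in S}\mu_j\le\beta$. Generate a random ordering by sorting independent uniform variables on $[0,1]$. Item $i\in S$ is observed with probability

$$\int_0^1\prod_{j\in S\setminus\{i\}}(1-x\mu_j)\,dx\ge\int_0^{1/\beta}(1-x\beta)\,dx=\frac1{2\beta}.$$

Given the past, its observation count in a completed call Show$(S,n)$ is binomial with mean at least $4\beta n$. It falls below $\beta n$ with probability at most $e^{-9\beta n/8}\le e^{-\beta}$. There are at most $T$ calls, each with $K$ items. Thus $\mathbb P(\mathcal E^c)\le3LTe^{-\beta}\le1/T$. □

*Proof of Lemma 2.* In an update that does not commit, accepted items have rank less than $r$ and discarded items have rank greater than $r+1$. This preserves $1\le r<|\mathcal A|$. Also $|\mathcal A|\le L-|\mathcal P|=d+r$.

Work on $\mathcal E$, and assume inductively that $\mathcal P\subseteq S^\star\subseteq\mathcal P\cup\mathcal A$. Exactly $r$ active items are then optimal. An accepted item has a strictly larger mean than $|\mathcal A|-r$ other active items, so it is optimal. A discarded item has a strictly smaller mean than $r$ other active items, so it is suboptimal. The invariant persists.

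A set whose means sum to at least $\beta$ has one-round regret at most $e^{-\beta}\le1/T$. This covers commitments inside Show. If Update commits because $y_{(r)}-y_{(r+1)}>2\rho$, it chooses $S^\star$. If it commits under the other condition, the chosen active items have means at least $\beta/K$. Either the chosen set is $S^\star$, or one of these items is suboptimal. In the second case every accepted item also has mean at least $\beta/K$, so the means sum to at least $\beta$.

Suppose Update does not commit. The $r$ active optimal items have $y_i\ge\sqrt{\mu_{(K)}}-\rho$, so

$$\sqrt{\mu_{(K)}}\le y_{(r)}+\rho<2\rho+\sqrt{\beta/K}.$$

The values $y_i$ of the items that remain active span at most $4\rho$, so their values $\xi_i$ span at most $6\rho$. These items include an optimal item and a suboptimal one. In particular, their smallest $\xi_i$ is at most $\sqrt{\mu_{(K)}}$. Their means therefore span at most

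$$6\rho\big(2\sqrt{\mu_{(K)}}+6\rho\big)\le\frac{60}n+12\sqrt{\frac\beta{Kn}}\le\epsilon(n).$$

This gives $\Delta\le\epsilon(n)$. An admissible set becomes $S^\star$ after at most $r$ exchanges of active items, so (3) bounds its regret by $r\epsilon(n)$. The initial claims hold because $\epsilon(1)\ge1$. □

*Proof of Lemma 3.* Let $|H|=r$. All means of $\nu_H$ are at most $1/(2K)$. Applying (3) to each omitted optimal item gives

$$\mathrm{Reg}(T)\ge\frac p2W(T)+\frac\delta2\sum_{i\in H}\big(T-D_i(T)\big).$$

Draw $I$ uniformly from $Q\setminus H'$ and put $H=H'\cup\{I\}$. Given $H$, the item $I$ is uniform in $H$. When the policy runs on $\nu_H$, the regret assumption therefore yields

$$\mathbb E[W(T)]\le32AK^2\sqrt v,\qquad\mathbb E[T-D_I(T)]\le32AK^2v/r.$$

If $I$ is starved, then $W(T)\ge BK^2\sqrt v$ or $T-D_I(T)\ge BK^2v/r$. By Markov's inequality, $I$ is starved with probability at most $64A/B$ in this experiment.

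To pass to $\nu_{H'}$, fix $H'$ and $I=i$. Give every item an independent Bernoulli tape. Entry $0$ is its initial observation, and entry $k$ is its outcome at its $k$-th display, whether or not that outcome is observed. Let $F$ be the event that $i$ is starved. It concerns only times with $D_i(t)\le Kv$. It is therefore determined by the policy's randomness, the other tapes, and the first $1+\lfloor Kv\rfloor\le2Kv$ entries of tape $i$.

Let $Z$ be the likelihood ratio of $\nu_{H'}$ to $\nu_H$ on these entries. Since $(p+\delta)(1-p-\delta)\ge3p/4$,

$$\mathbb E_{\nu_H}[Z^2]\le\Big(1+\frac{4\delta^2}{3p}\Big)^{2Kv}=\Big(1+\frac1{3Kv}\Big)^{2Kv}<2.$$

The Cauchy–Schwarz inequality gives $\mathbb P_{\nu_{H'}}(F)\le\sqrt{2\,\mathbb P_{\nu_H}(F)}$. Averaging over $(H',I)$ and applying Jensen's inequality bounds the probability that $I$ is starved under $\nu_{H'}$ by $\sqrt{128A/B}$. Multiplying by $|Q\setminus H'|=N$ proves the lemma. □
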